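# Fourier transform oracles, smooth log-concave distributions, and the complexity of integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of a characteristic function are needed to sample from a distribution on $\mathbb R^d$, or to integrate a bounded function against it, with error $\varepsilon$. For strongly log-concave distributions with a fixed condition number $\kappa>1$, large $d$ and $d^{-1/2}\le\varepsilon\le1/4$, the answer is $\exp(\sqrt d/\varepsilon)$ up to logarithmic factors in the exponent. The lower bound covers all randomized adaptive algorithms with exact evaluations at complex arguments. In particular, no black-box MCMC method in the Fourier domain is polynomial on this class, although MCMC with a known density is. We also drop strong convexity. If the potential has Hessian between $-\frac12d^{-1/4}\mathrm I$ and $\mathrm I$, and most of the mass lies within distance $O(\sqrt d)$ of the origin, then $\exp(O(d^{3/4}\log d))$ operations suffice at fixed accuracy. No moments need to exist.

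## Introduction

Many multivariate distributions are specified by a characteristic function rather than by a density. In dimension one, numerical inversion gives good methods of simulation and integration, see Devroye (1981) and Glasserman and Liu (2010). Inversion on a grid in $\mathbb R^d$ has exponential cost. To avoid it, Belomestny and Iosipoi (2019) proposed to run a Markov chain on the frequencies and to recover expectations from Parseval's identity. They gave conditions under which this chain is geometrically ergodic. Later approaches include quasi-Monte Carlo in the Fourier domain (Bayer et al., 2024) and generative networks with guarantees in maximum mean discrepancy (Brück, 2024).

These works leave open whether a characteristic function can replace a density in high dimension. On the discrete cube the answer can be positive, see Anari et al. (2023) for fast samplers based on the Laplace transform. On $\mathbb R^d$ the standard test class consists of the strongly log-concave densities with bounded condition number. When the density is known, MCMC needs polynomially many evaluations on this class (Dwivedi et al., 2019). For the optimal number see Chewi et al. (2023) and OpenAI (2026).

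We determine the corresponding complexity when only the characteristic function is known. At fixed accuracy it is $\exp(d^{1/2+o(1)})$, for both sampling and integration. The exponential cost of inversion can therefore be avoided, but polynomial cost is impossible. We also give a subexponential algorithm for smooth, nearly log-concave densities concentrated in a ball of radius $O(\sqrt d)$. This class contains non-Gaussian infinitely divisible laws and some laws without a mean. We know of no earlier bounds of either kind for these classes and this type of information.

The main new ingredient is in the lower bound. An algorithm with exact complex evaluations can exploit damping, analytic continuation and arbitrarily fine cancellation. We control all three by an inequality for sums of few exponentials which does not depend on their frequencies or coefficients.

The upper bounds combine Monte Carlo in the Fourier domain with three known tools. These are Gaussian localization (Eldan, 2013), score matching and diffusion sampling (Hyvärinen, 2005; Chen et al., 2023; Benton et al., 2024), and polynomial approximation along the heat flow. Dimension-free approximation rates were studied by Bizeul and Klartag (2025). For strongly log-concave measures they were proved in the preprints arXiv:2612.44755 and arXiv:2612.27425, building on Klartag and Putterman (2023). Lemma 1 below is a form of that argument and is not claimed as new.

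Section 1 fixes the model and states the results. Section 2 constructs the algorithms, and Section 3 proves the lower bound. Examples are given in Section 4 and open questions in Section 5.

## 1. General framework

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in C^2$, and let $X\sim\pi$. We want to simulate $X$ or to compute $V=\mathsf E_\pi[g]$. We have access to
$$\mathcal F[\pi](u)=\int e^{i\langle u,x\rangle}\pi(x)\,dx,$$
where the pairing is extended bilinearly to $\mathbb C^d$. Denote by $\mathcal P_{d,\kappa}$ the class of densities with
$$\mathrm I\preceq\nabla^2U\preceq\kappa\mathrm I,\qquad \mathsf E|X|^2\le2d .$$
The second condition only restricts the location. On this class $\mathcal F[\pi]$ is entire.

An *algorithm with $N$ evaluations* chooses at most $N$ points of $\mathbb C^d$, randomly and adaptively, and receives the exact values of $\mathcal F[\pi]$ at these points. It has no other access to $\pi$. We consider two quantities.

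- $N_{\rm sim}$ is the least $N$ for which some algorithm outputs, for every $\pi\in\mathcal P_{d,\kappa}$, a point whose law is within $\varepsilon$ of $\pi$ in total variation.
- $N_{\rm int}$ is the least $N$ such that, for every $g\in C_c^\infty(\mathbb R^d)$ with $|g|\le1$, some algorithm achieves $\mathsf E|\widehat V-V|\le\varepsilon$ for all $\pi\in\mathcal P_{d,\kappa}$. The algorithm may depend on $g$ in any way.

We use $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. An *operation* is a step of real arithmetic, a uniform or Gaussian draw, or an evaluation of an elementary function, of $g$ or of $\mathcal F[\pi]$.

**Theorem 1.** *For every $\kappa>1$ there are $c,C,d_0>0$ such that, for $d\ge d_0$ and $d^{-1/2}\le\varepsilon\le1/4$,*
$$\exp\Big(\frac{c\sqrt d}{\varepsilon\sqrt{\log d}}\Big)\le N_{\rm int},\,N_{\rm sim}\le\exp\Big(\frac{C\sqrt d\,\log d}{\varepsilon}\Big).$$
*The upper bound is attained with a fixed set of real frequencies, and it also bounds the total number of operations.*

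**Theorem 2.** *For every $M\ge1$ and $0<\varepsilon<1/4$ there are $C,d_0>0$ with the following property. For $d\ge d_0$ there is an algorithm which uses real frequencies and at most $\exp(Cd^{3/4}\log d)$ operations, and which samples within $4\varepsilon$ in total variation from every $\pi$ satisfying*
$$-\tfrac12d^{-1/4}\,\mathrm I\preceq\nabla^2U\preceq\mathrm I,\qquad \mathsf P(|X|^2>Md)\le\varepsilon. \tag{1}$$

Averaging independent outputs turns this sampler into an integration method for bounded $g$.

## 2. Subexponential algorithms

### 2.1. Polynomial approximation of the score

In this subsection and the next we assume $\mathrm I\preceq\nabla^2U\preceq\kappa\mathrm I$. Let $Y_s=X+W_s$, where $W$ is an independent Brownian motion, and let $\pi_s$ be the density of $Y_s$. Write $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$ for the norm and inner product of $L^2(\pi_s)$, summed over components for vectors and matrices. Put
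$$b_s=\nabla\log\pi_s,\qquad H_s=-\nabla b_s,\qquad L_s=\Delta+\langle b_s,\nabla\rangle .$$
We have $H_s=s^{-1}\mathrm I-s^{-2}\operatorname{Cov}(X\mid Y_s)$. The Brascamp–Lieb and Cramér–Rao inequalities therefore give
$$\frac{1}{1+s}\,\mathrm I\preceq H_s\preceq\frac{\kappa}{1+\kappa s}\,\mathrm I. \tag{2}$$

For $f$ of polynomial growth, let $f_s(y)=\mathsf E[f(X)\mid Y_s=y]$. By Klartag and Putterman (2023, Proposition 2.3 and formulas (32), (33)),
$$\frac{d}{ds}\|f_s\|_s^2=-\|\nabla f_s\|_s^2,\qquad 
\frac{d}{ds}\|\nabla f_s\|_s^2=-\|L_sf_s\|_s^2-\langle H_s\nabla f_s,\nabla f_s\rangle_s . \tag{3}$$
Their hypotheses are that $\pi$ is log-concave and that $f\sqrt\pi$ decays faster than every exponential. Both hold here. Their Lemma 2.2 also justifies the integrations by parts below. By martingale convergence, $\|f_s\|_s\to\|f\|_0$ as $s\downarrow0$.

**Lemma 1.** *Let $f$ have polynomial growth and be orthogonal in $L^2(\pi_s)$ to all polynomials of degree at most $k$. For $r\ge s$ put $f_r(y)=\mathsf E[f(Y_s)\mid Y_r=y]$. Then*
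$$\|f_r\|_r^2\le\Big(\frac{1+s}{1+r}\Big)^{k+1}\|f\|_s^2 .$$

*Proof.* By (2) we may replace $X$ by $Y_s/\sqrt{1+s}$ and assume $s=0$. We may also assume $\mathsf EX=0$ and $f\neq0$. Let $G(r)=\|f_r\|_r^2$ and $D(r)=\|\nabla f_r\|_r^2$. Gaussian convolution is injective, so $G>0$.

Since $D^2\le G\,\|L_rf_r\|_r^2$, formulas (2) and (3) give $(D/G)'\le-(D/G)/(1+r)$. Hence
$$-\frac{d\log G}{d\log(1+r)}=(1+r)\frac DG$$
is nonincreasing. It suffices to prove $G(r)=O(r^{-k-1})$ as $r\to\infty$, because this quantity is then at least $k+1$ everywhere.

Let $\gamma_r$ be the density of $W_r$. Jensen's inequality gives $\pi_r\ge e^{-\mathsf E|X|^2/(2r)}\gamma_r$. With an independent copy $X'$ of $X$, we obtain
$$G(r)=\int\frac{((f\pi)*\gamma_r)^2}{\pi_r}\le e^{\mathsf E|X|^2/(2r)}\,\mathsf E\big[f(X)f(X')e^{\langle X,X'\rangle/r}\big].$$
The Taylor terms of order at most $k$ vanish by orthogonality. The remainder is $O(r^{-k-1})$ because $X$ has Gaussian tails. ∎

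Let $e_k(s)$ be the distance in $L^2(\pi_s)$ from $b_s$ to the polynomial maps of degree at most $k$.

**Lemma 2.** *If $k\ge1$ and $0<h\le1/k$, then $h\sum_{j\ge1}e_k(jh)^2\le12\kappa^2d/k^2$.*

*Proof.* For $\psi(x)=x-\nabla U(x)$ we have $\psi_s(y)=y+(1+s)b_s(y)$. By (2), $\|\nabla\psi_s\|_s^2\le\kappa^2d$. Thus (3) shows that $\ell(r)=\|L_r\psi_r\|_r$ satisfies $\int_0^\infty\ell^2\le\kappa^2d$.

Fix $s>0$, and let $f$ be $\psi_s$ minus its projection on the polynomial maps of degree at most $k$. Then $\|f\|_s=(1+s)e_k(s)$. Define $f_r$ as in Lemma 1, so that $\langle f_r,\psi_r\rangle_r\to0$ as $r\to\infty$. Polarizing the first identity in (3), we get
$$\|f\|_s^2=\langle f,\psi_s\rangle_s=\int_s^\infty\langle\nabla f_r,\nabla\psi_r\rangle_r\,dr=-\int_s^\infty\langle f_r,L_r\psi_r\rangle_r\,dr .$$
Lemma 1 now yields
$$e_k(s)\le\bar e(s):=\frac1{1+s}\int_s^\infty\Big(\frac{1+s}{1+r}\Big)^{\frac{k+1}2}\ell(r)\,dr=\int_1^\infty v^{-\frac{k+1}2}\,\ell\big(v(1+s)-1\big)\,dv .$$
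By Minkowski's inequality, the norm of $\bar e$ in $L^2(0,\infty)$ is at most
$$\kappa\sqrt d\int_1^\infty v^{-(k+2)/2}\,dv=\frac{2\kappa\sqrt d}{k}.$$
For $(j-1)h\le s\le jh$, the first expression for $\bar e$ gives $\bar e(jh)^2\le(1+h)^k\bar e(s)^2\le3\bar e(s)^2$. Integrating in $s$ and summing over $j$ completes the proof. ∎

### 2.2. Sampling from approximate moments

Suppose that $\mathsf E|X|^2\le R^2$ with $R\ge1$, and let $0<\varepsilon\le1/2$. Set
$$k=\lceil4\kappa\sqrt d/\varepsilon\rceil,\qquad T=\lceil R^2/\varepsilon^2\rceil,\qquad h=\frac1{k^2T},\qquad\Lambda=\frac{d\kappa R}{\varepsilon}.$$
Let $q_j(y)=\sum_{|\beta|\le k}c_\beta y^\beta$ be the projection of $b_{jh}$ on the polynomial maps of degree at most $k$. Integration by parts shows that
$$\sum_{|\beta|\le k}\mathsf E\big[Y_{jh}^{\alpha+\beta}\big]\,c_\beta=-\mathsf E\big[(\nabla y^\alpha)(Y_{jh})\big],\qquad|\alpha|\le k. \tag{4}$$
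All entries of this system are known linear combinations of the moments of $X$ of order at most $2k$.

> **Algorithm 1.** The input consists of approximations of $\mathsf EX^\alpha$, $|\alpha|\le2k$.
> 1. For $j=1,\dots,T/h$, solve (4) with the approximate moments, and call the resulting polynomial $\widehat q_j$.
> 2. Draw $y\sim\mathcal N(0,T\mathrm I)$.
> 3. For $j=T/h,\dots,1$, replace $y$ by $y+h\widehat q_j(y)+\sqrt hZ_j$, with independent $Z_j\sim\mathcal N(0,\mathrm I)$.
> 4. Return $y$.

**Proposition 1.** *There is an absolute constant $C$ such that, if the input errors are at most $\Lambda^{-Ck}$, Algorithm 1 samples within $\varepsilon$ of $\pi$ in total variation. It uses at most $\Lambda^{Ck}$ operations.*

*Proof.* Call a quantity moderate if it is at most $\Lambda^{O(k)}$. The numbers $d,k,T,1/h$ are bounded by fixed powers of $\Lambda$, and Gaussian concentration gives $(\mathsf E|X|^p)^{1/p}\le R+O(\sqrt p)$. Hence the size and the entries of (4) are moderate. So are the coefficients expressing these entries through the moments of $X$, and so is the cost.

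The inverse of the matrix in (4) also has moderate norm. Indeed, let $q$ be a polynomial of degree at most $k$, and let $h\le s\le T$. Since $\mathsf P(|X|\le2R)\ge3/4$, there is $x$ with $|x|\le2R$ and $\mathsf Eq(x+W_s)^2\le2\|q\|_s^2$. Expand $q$ in the orthonormal Hermite polynomials of $(y-x)/\sqrt s$. These have moderate monomial coefficients, so the coefficients of $q$ are at most a moderate multiple of $\|q\|_s$.

For large $C$ we therefore have $\|\widehat q_j-q_j\|_{jh}^2\le\varepsilon^2/T$ for all $j$.

The time reversal of $(Y_s)_{s\le T}$ has unit diffusion coefficient and Lipschitz drift $b_s$. Moreover, $b_s(Y_s)=-\mathsf E[\nabla U(X)\mid Y_r,\ r\ge s]$ is a reverse martingale. For $(j-1)h\le s\le jh$, formulas (2) and (3) give
$$\mathsf E|b_s(Y_s)-\widehat q_j(Y_{jh})|^2\le\kappa^2dh+e_k(jh)^2+\varepsilon^2/T .$$
By convexity, the relative entropy of $\pi_T$ with respect to $\mathcal N(0,T\mathrm I)$ is at most $R^2/(2T)$. Apply Girsanov's formula on each time step, where the algorithm uses a constant drift. With Lemma 2, the output law $\widehat\pi$ satisfies
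$$\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\frac{R^2}{2T}+\frac12\Big(\kappa^2dhT+\frac{12\kappa^2d}{k^2}+\varepsilon^2\Big)\le2\varepsilon^2 .$$
Pinsker's inequality finishes the proof. ∎

*Proof of the upper bound in Theorem 1.* Take $R^2=2d$. For $|\alpha|\le2k$ and $\delta>0$,
$$(i\delta)^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\mathcal F[\pi](\delta\beta)=\mathsf E\prod_{j=1}^d\Big(\frac{e^{i\delta X_j}-1}{i\delta}\Big)^{\alpha_j}.$$
The real part differs from $\mathsf EX^\alpha$ by at most $k\delta\,\mathsf E|X|^{|\alpha|+1}$. A suitable $\delta=\Lambda^{-O(k)}$ thus supplies the input of Algorithm 1 from at most $(d+1)^{2k}$ real frequencies.

For integration, use accuracy $\varepsilon/4$ and average $g$ over $\lceil4/\varepsilon^2\rceil$ independent outputs. The bias and the standard deviation are each at most $\varepsilon/2$. ∎

**Remark 1.** Errors of size $\Lambda^{-C'k^2}$ in the evaluations are harmless for large $C'$. Thus polynomially many digits of each value suffice.

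### 2.3. Localization by Monte Carlo in the Fourier domain

Under (1) the moments of $\pi$ may be infinite. We write $\pi$ as a mixture of strongly log-concave laws whose moments are Fourier integrals of controlled variance. The mixture comes from one weak Gaussian observation of $X$ and one additional scalar observation. The second observation reduces the maximum of the likelihood from about $e^{d/2}$ to $e^{O(d^{3/4})}$.

Put $t=d^{-1/4}$, $A=5M\sqrt{td}$ and $B=e^{2A^2}$. Let $\mu$ be the law of $\omega=(v,y)$, where $v\sim\mathcal N(0,t\mathrm I)$ and $y\sim\mathcal N(0,1)$ are independent. With $e=v/|v|$, define
$$\ell_\omega(x)=\exp\Big(\langle v,x\rangle-\frac t2|x|^2+y\langle e,x\rangle-\frac12\langle e,x\rangle^2\Big),\qquad\Omega=\{|v|\le A,\ |y|\le A\}.$$
Let $S=t\mathrm I+ee^\top$ and $a=(|v|+y)e/(1+t)$. Completing the square gives
$$\ell_\omega(x)=\ell_\omega(a)\,e^{-\langle x-a,S(x-a)\rangle/2},\qquad \ell_\omega(a)\le B\ \text{ on }\Omega. \tag{5}$$
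If $n_S$ is the density of $\mathcal N(0,S)$, integration by parts shows that
$$p_\alpha(\omega):=\mathsf E_\pi[(X-a)^\alpha\ell_\omega(X)]=i^{|\alpha|}\ell_\omega(a)\,\mathsf E_{u\sim n_S}\Big[\frac{\partial^\alpha n_S(u)}{n_S(u)}\,e^{-i\langle u,a\rangle}\mathcal F[\pi](u)\Big]. \tag{6}$$
Up to sign, $\partial^\alpha n_S/n_S$ is a Wick product of $|\alpha|$ Gaussian variables of variance at most $1/t$. Its second moment is therefore at most $|\alpha|!\,t^{-|\alpha|}$. Let $\widehat p_\alpha$ be the real part of a Monte Carlo average for (6) with $n$ draws. On $\Omega$,
$$\mathsf E|\widehat p_\alpha-p_\alpha|^2\le B^2|\alpha|!\,t^{-|\alpha|}/n. \tag{7}$$

> **Algorithm 2.**
> 1. Draw $\omega\sim\mu$, and reject it if $\omega\notin\Omega$. Otherwise compute $\widehat p_0$, clip it to $[0,B]$, and accept with probability $\widehat p_0/B$. Repeat until acceptance, at most $\lceil B^2\rceil$ times.
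> 2. With fresh draws, compute $(t/2)^{|\alpha|/2}\widehat p_\alpha/\widehat p_0$. Pass these numbers to Algorithm 1 with $\kappa=6/t$ and $R^2=\log(B/\varepsilon)$.
> 3. If its output is $x$, return $a+\sqrt{2/t}\,x$. If any step fails, return $0$.

*Proof of Theorem 2.* Here $M$ and $\varepsilon$ are fixed and $d\to\infty$. For each $x$, the measure $\ell_\omega(x)\mu(d\omega)$ is the law of
$$v=tx+\sqrt tZ,\qquad y=\langle e,x\rangle+Z',$$
with independent standard Gaussian $Z\in\mathbb R^d$ and $Z'\in\mathbb R$. Hence $p_0\mu$ is a probability measure, and $\pi$ is the mixture of the densities $\pi^\omega=\ell_\omega\pi/p_0(\omega)$ under it.

Let $|x|^2\le Md$. Split $Z$ into its coordinate $Z_1$ along $x$ and the orthogonal part $Z^\perp$. With probability $1-o(1)$ we have $|Z|\le2\sqrt d$, $|Z^\perp|\ge\sqrt d/2$ and $|Z_1|,|Z'|\le\sqrt{td}$. On this event $|v|\le A$ and
$$|\langle e,x\rangle|\le\frac{|x|(\sqrt t|x|+|Z_1|)}{|Z^\perp|}\le4M\sqrt{td},$$
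so $\omega\in\Omega$. Thus $(p_0\mu)(\Omega)\ge1-\varepsilon-o(1)$.

Take $n=\lceil\exp(C_1d^{3/4}\log d)\rceil$ with $C_1$ large. Since $0\le p_0\le B$ on $\Omega$, clipping does not increase the error in (7). Each trial therefore succeeds with probability at least $1/(2B)$, and step 1 fails with probability $o(1)$. The accepted point lies in $\Omega$, and its law is within $\varepsilon+o(1)$ of $p_0\mu$. Also, $(p_0\mu)(p_0<\varepsilon)\le\varepsilon$.

Now fix $\omega\in\Omega$ with $p_0(\omega)\ge\varepsilon$. Under $\pi^\omega$, the potential of $X'=\sqrt{t/2}\,(X-a)$ has Hessian between $\mathrm I$ and $(6/t)\mathrm I$. By (5) and Jensen's inequality,
$$\mathsf E_{\pi^\omega}|X'|^2\le\log\mathsf E_{\pi^\omega}e^{\langle X-a,S(X-a)\rangle/2}=\log\frac{\ell_\omega(a)}{p_0(\omega)}\le R^2 .$$
Proposition 1 applies with $k=O(d^{3/4})$ and $\log\Lambda=O(\log d)$, while $\log B=O(d^{3/4})$. By (7), Chebyshev's inequality and a union bound, all inputs have the required accuracy with probability $1-o(1)$.

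The total error is at most $3\varepsilon+o(1)$, and the cost is $\exp(O(d^{3/4}\log d))$. ∎

## 3. The lower bound

In this section constants depend only on $\kappa$, and the notation of Section 2 is no longer used. We divide the coordinates into blocks of size $n$ and perturb a product density independently in each block. Products of blocks were also used by Ge, Lee and Lu (2020), for a density oracle. Our perturbation consists of a fixed signal with an unknown sign and a Gaussian noise which hides that sign.

### 3.1. The reference density

Put $\beta=(\kappa-1)/4$, and choose $\omega$ with $\beta\omega^2>3\kappa^2$. Let $\rho\propto e^{-U_0}$ be the density on $\mathbb R$ with
$$U_0(x)=\frac{1+\kappa}{4}x^2-\frac{\beta}{\omega^2}\cos\omega x .$$
Then $1+\beta\le U_0''\le\kappa-\beta$, and $\rho$ has mean zero and variance at most one. Moreover,
$$\rho(0)\,(1/\rho)^{(4)}(0)=3U_0''(0)^2-\beta\omega^2<0 .$$
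Choose $\tau>0$ such that $(1/\rho)^{(4)}<0$ on $[-3\tau,3\tau]$. For $a=-2,\dots,2$, let
$$(w_a)=(1,2,3,2,1),\qquad(c_a)=(1,-4,6,-4,1).$$
The mean value theorem for fourth differences gives
$$\sum_a\frac{c_a}{\rho(x+a\tau)}<0,\qquad|x|\le\tau. \tag{8}$$

Take a nonzero real $\chi\in C_c^\infty(-\tau,\tau)$, and set
$$\phi_a(x)=\frac{\sqrt{w_a}\,\chi(x-a\tau)}{\rho(x)},\qquad\phi_*=\Big(1-\sum_{a=-2}^2\phi_a^2\Big)^{1/2}.$$
We take $\chi$ so small that the sum is at most $1/2$. Let $\mathcal A=\{-2,\dots,2,*\}$. Then $\Phi=(\phi_a)_{a\in\mathcal A}$ is a smooth map into the unit sphere of $\mathbb R^6$, and it is constant outside $(-3\tau,3\tau)$.

The numbers $p_a=\int\phi_a^2\rho$ form a probability vector on $\mathcal A$. By (8), $\sum_{a\ne*}p_ac_a/w_a<0$. Hence, for a small $\delta\in(0,1/3]$, the positive numbers
$$\theta_a=1-\delta c_a/w_a\quad(a\ne*),\qquad\theta_*=1$$
satisfy $\sum_ap_a\log\theta_a>\gamma$ for some $\gamma\in(0,1]$. For a word $a\in\mathcal A^n$ write $\theta(a)=\prod_i\theta_{a_i}$, and put
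$$T=\{a\in\mathcal A^n:\ \theta(a)\ge e^{\gamma n}\}.$$
By the law of large numbers, $p^{\otimes n}(T)\to1$.

For $x\in\mathbb R^n$, $\xi\in\mathbb R^{\mathcal A^n}$ and $z\in\mathbb C^n$, define
$$\Psi(x)=\bigotimes_{i=1}^n\Phi(x_i),\qquad F_\xi(x)=\langle\xi,\Psi(x)\rangle,\qquad\mathsf q(z)=\int e^{\langle z,x\rangle}\Psi(x)\rho^{\otimes n}(x)\,dx .$$
We call $\mathsf q(z)$ a *query vector*, since $\mathcal F[F_\xi\rho^{\otimes n}](u)=\langle\xi,\mathsf q(iu)\rangle$. Each query vector is a tensor product of $n$ vectors.

### 3.2. An inequality for sums of few exponentials

The set $T$ has probability close to one under $p^{\otimes n}$. Nevertheless, any combination of few query vectors has almost no mass on it. The proof uses the bound on a partial transpose in terms of singular values, which is familiar from entanglement theory (Vidal and Werner, 2002).

**Proposition 2.** *If $v$ is a complex linear combination of $N$ query vectors, then*
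$$\sum_{a\in\mathcal A^n}\theta(a)|v_a|^2\le N|v|^2 .$$
*In particular, $\sum_{a\in T}|v_a|^2\le Ne^{-\gamma n}|v|^2$.*

*Proof.* It suffices to prove the inequality separately for each choice of the positions occupied by $*$. Suppose that $r$ positions remain. For a letter $a\ne*$,
$$\int e^{zx}\phi_a(x)\rho(x)\,dx=\sqrt{w_a}\,e^{a\tau z}\int e^{zx}\chi(x)\,dx .$$
The corresponding coordinates of $v$ thus have the form $f(a)\prod_i\sqrt{w_{a_i}}$, where $a\in\{-2,\dots,2\}^r$ and $f$ is a linear combination of $N$ exponentials. We must show that
$$\sum_a|f(a)|^2\prod_{i=1}^r(w_{a_i}-\delta c_{a_i})\le N\sum_a|f(a)|^2\prod_{i=1}^rw_{a_i}. \tag{9}$$

Consider the matrix $K(x,y)=f(x+y)$, with $x,y\in\{-1,0,1\}^r$. It has rank at most $N$, and the sum on the right of (9) equals $\|K\|_{\rm HS}^2$.

Let $(b_{-1},b_0,b_1)=(1,-2,1)$, so that $b*b=c$. On $\mathbb C^3\otimes\mathbb C^3$ define
$$Q=\mathrm I-\delta\,\mathbf b\mathbf b^\top,\qquad\mathbf b=\sum_xb_x\,e_x\otimes e_x .$$
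Since $|\mathbf b|^2=6$ and $\delta\le1/3$, we have $\|Q\|\le1$. The entries of $Q$ are
$$Q_{(x,y'),(x',y)}=\mathbf 1_{\{x=x',\,y=y'\}}-\delta b_xb_y\mathbf 1_{\{x=y',\,x'=y\}} .$$
They vanish unless $x+y=x'+y'$, and those with $x+y=a$ sum to $w_a-\delta c_a$. The left side of (9) therefore equals
$$\sum_{x,y,x',y'}Q^{\otimes r}_{(x,y'),(x',y)}K(x,y)\overline{K(x',y')} .$$

Insert a singular value decomposition $K(x,y)=\sum_{j\le N}s_jg_j(x)h_j(y)$ with unit vectors $g_j,h_j$. The term with indices $j,l$ is $s_js_l$ times the bilinear form of $Q^{\otimes r}$ at the unit vectors $g_j\otimes\bar h_l$ and $\bar g_l\otimes h_j$. The whole sum is at most
$$\Big(\sum_js_j\Big)^2\le N\|K\|_{\rm HS}^2 .$$
This proves (9). ∎

### 3.3. A perturbation hidden from all query sets

Let $\|\xi\|_*$ be the supremum of $|\partial_e^jF_\xi(x)|$ over $x\in\mathbb R^n$, unit vectors $e$ and $j=0,1,2$.

**Lemma 3.** *There is a constant $K_0$ such that, for $n\ge2$, a standard Gaussian vector $\xi$ and any linear contraction $P$,*
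$$\mathsf P\big(\|P\xi\|_*>K_0\sqrt{n\log n}\big)\le e^{-n}.$$

*Proof.* We have $|\Psi|=1$ and $\Phi\perp\Phi'$. Hence the vectors $\partial_i\Psi$ are mutually orthogonal, and so are the vectors $\partial_i\partial_l\Psi$ with $i<l$. It follows that
$$|\partial_e\Psi|\le\sup|\Phi'|,\qquad|\partial_e^2\Psi|\le\sup|\Phi''|+\sqrt2\sup|\Phi'|^2 .$$
The three Gaussian processes $\langle P\xi,\partial_e^j\Psi(x)\rangle$ thus have variances bounded independently of $n$.

It suffices to consider $x\in[-3\tau,3\tau]^n$. The maps $(x,e)\mapsto\partial_e^j\Psi(x)$ are $Cn^2$-Lipschitz, so the covering numbers of their ranges at scale $r$ are at most $(Cn^3/r)^{2n}$, for $r$ up to the diameter. Dudley's inequality gives $\mathsf E\|P\xi\|_*\le C\sqrt{n\log n}$. Gaussian concentration gives the tail bound. ∎

Put $N_0=\lfloor e^{\gamma n/6}\rfloor$. Let $\mathcal S$ be the set of real unit vectors that are complex linear combinations of at most $N_0$ query vectors. The vector $\mathsf q(0)$ is real and nonzero, so $v_0=\mathsf q(0)/|\mathsf q(0)|$ belongs to $\mathcal S$. Let $\Pi$ be the orthogonal projection onto $v_0^\perp$. Then $\int F_{\Pi\xi}\,\rho^{\otimes n}=0$ for every $\xi$.

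**Proposition 3.** *For all large $n$ there is $\zeta\perp v_0$ such that*

(a) $\|\zeta\|_*\le K_0\sqrt{n\log n}$;

(b) $\|F_\zeta\|_2\ge1/2$ *and* $\|F_\zeta\|_4\le4$, *with norms taken under* $\rho^{\otimes n}$;

(c) $|\langle\zeta,v\rangle|\le e^{-\gamma n/5}$ *for every $v\in\mathcal S$ orthogonal to $v_0$.*

*Proof.* We first cover $\mathcal S$, by the argument for low-rank tensors in Rauhut, Schneider and Stojanac (2017). Given $v\in\mathcal S$, let $E_i$ be the span of the slices of $v$ obtained by fixing the first $i$ indices. Then
$$\dim E_i\le N_0,\qquad E_0=\mathbb Rv,\qquad E_n=\mathbb R,\qquad E_{i-1}\subset\mathbb R^6\otimes E_i .$$
In orthonormal bases, padded with zeros, these inclusions are contractions $\mathbb R^{N_0}\to\mathbb R^6\otimes\mathbb R^{N_0}$. Their composition recovers $v$. Changing each by at most $r/n$ in operator norm, among contractions, changes the result by at most $r$. For $r\le1$, the set $\mathcal S$ therefore contains a $2r$-net of size at most $(3n/r)^{6nN_0^2}$. Take $r=6^{-n}$.

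Let $\zeta_0$ have independent standard Gaussian coordinates on $T$ and vanish elsewhere. By Proposition 2, $\operatorname{Var}\langle\zeta_0,v\rangle\le N_0e^{-\gamma n}$ for $v\in\mathcal S$. The bound for a finite Gaussian maximum gives
$$\mathsf E\sup_{v\in\mathcal S}|\langle\zeta_0,v\rangle|\le CnN_0^{3/2}e^{-\gamma n/2}+2\cdot6^{-n/2}\le C'ne^{-\gamma n/4}.$$
With probability $1-o(1)$, this supremum is at most $e^{-\gamma n/5}$ and, by Lemma 3, $\Pi\zeta_0$ satisfies (a).

Each $F_{\zeta_0}(x)$ is centered Gaussian with variance at most one. For large $n$, therefore,
$$\mathsf E\|F_{\zeta_0}\|_4^4\le3,\qquad\mathsf E\|F_{\zeta_0}\|_2^2=p^{\otimes n}(T)\ge0.9 .$$
The Paley–Zygmund inequality gives $\mathsf P(\|F_{\zeta_0}\|_2^2\ge0.45)>1/15$. Markov's inequality gives $\mathsf P(\|F_{\zeta_0}\|_4>3)\le1/27$. Hence some $\zeta_0$ has all the favorable properties.

Put $\zeta=\Pi\zeta_0$. Then (a) and (c) hold. Property (b) follows from $|F_\zeta-F_{\zeta_0}|\le|\langle\zeta_0,v_0\rangle|\le e^{-\gamma n/5}$. ∎

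### 3.4. Proof of the lower bound in Theorem 1

For a small constant $c_1\in(0,1]$, set
$$n=\Big\lfloor\frac{c_1\sqrt d}{\varepsilon\sqrt{\log d}}\Big\rfloor,\qquad m=\lfloor d/n\rfloor,\qquad\eta=\frac{\min(\beta,1)}{8K_0\sqrt{n\log n}} .$$
The range of $\varepsilon$ ensures that $c_1\sqrt{d/\log d}\le n\le d$ for large $d$. Let $x^1,\dots,x^m$ be disjoint blocks of $n$ coordinates of $x\in\mathbb R^d$.

*Step 1. Two random targets.* Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors, each conditioned on $\|\Pi\xi_j\|_*\le K_0\sqrt{n\log n}$. For $\sigma=\pm1$, define
$$\pi_{\sigma,\xi}(x)=\rho^{\otimes d}(x)\prod_{j=1}^m\big(1+\eta F_{\Pi\xi_j+\sigma\zeta}(x^j)\big). \tag{10}$$
Each perturbation $\eta F$ has mean zero. It is bounded by $\min(\beta,1)/4$, and so are its first two directional derivatives. Thus (10) is a probability density, and $\|\nabla^2\log(1+\eta F)\|\le\beta$ in each block. Its potential has Hessian between $\mathrm I$ and $\kappa\mathrm I$.

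Each block has density at most $\frac54\rho^{\otimes n}$, so $\mathsf E|X|^2\le5d/4$. Hence $\pi_{\sigma,\xi}\in\mathcal P_{d,\kappa}$.

*Step 2. Their averages are far apart.* The conditioned vectors $\xi_j$ are symmetric. With $f_j(x)=F_\zeta(x^j)$, the average of (10) is therefore
$$\bar\pi_\sigma=\rho^{\otimes d}\prod_{j=1}^m(1+\sigma\eta f_j).$$
Put $\lambda=\eta\sqrt m$ and $D=\|\bar\pi_+-\bar\pi_-\|_{\rm TV}$. Under $\rho^{\otimes d}$, the $f_j$ are independent and centered. By Proposition 3(b),
$$D\ge1-\int\sqrt{\bar\pi_+\bar\pi_-}=1-\Big(\mathsf E\sqrt{1-\eta^2f_1^2}\Big)^m\ge1-e^{-\lambda^2/8}.$$

For $\lambda\le1$ we need a linear bound. Write
$$\prod_j(1+\eta f_j)-\prod_j(1-\eta f_j)=2\eta\sum_jf_j+E .$$
The remainder consists of orthogonal products of at least three distinct $f_j$, so $\|E\|_2\le C\lambda^3$. Comparing second and fourth moments gives $\mathsf E|\sum_jf_j|\ge c\sqrt m$. Thus $D\ge c\lambda-C\lambda^3$.

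Together, the two bounds give $D\ge\min(3/4,c'\lambda)$ for an absolute constant $c'>0$. Since $m\ge d/(2n)$, we have $\lambda\ge c''\varepsilon/c_1$. We fix $c_1$ so small that
$$\|\bar\pi_+-\bar\pi_-\|_{\rm TV}\ge3\varepsilon. \tag{11}$$

*Step 3. The sign cannot be detected.* Consider an algorithm with $N$ evaluations, where $2N+1\le N_0$. First remove the conditioning on the $\xi_j$. By Lemma 3 this changes their joint law by at most $me^{-n}$ in total variation. The function (10) may now change sign, but its transform is still defined. We extend the algorithm measurably to such answers, keeping the budget $N$.

The answer at a frequency $u$ is a known function of the numbers
$$\langle\xi_j+\sigma\zeta,\ \Pi\mathsf q(iu^j)\rangle,\qquad j=1,\dots,m.$$
We reveal all of them. In each block, apply the Gram–Schmidt procedure to $v_0$, followed by the real and imaginary parts of the successive query vectors. Discard dependent vectors. The revealed information is then a sequence of at most $2Nm$ numbers $\langle\xi_j+\sigma\zeta,v\rangle$.

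Each such $v$ is determined by the past and by the random seed of the algorithm. It belongs to $\mathcal S$, because $\overline{\mathsf q(z)}=\mathsf q(\bar z)$. It is orthogonal to $v_0$ and to all earlier vectors of its block. Given the past, the new number consequently has law $\mathcal N(\sigma\langle\zeta,v\rangle,1)$.

By Proposition 3(c) and the chain rule, the relative entropy between the observations under the two signs is at most
$$4Nm\,e^{-2\gamma n/5}\le2d\,e^{-\gamma n/5}.$$
Restore the conditioning and apply Pinsker's inequality. For large $d$, the two output laws are at total variation distance at most
$$\sqrt d\,e^{-\gamma n/10}+2de^{-n}\le1/d. \tag{12}$$

*Step 4. Conclusion.* If the algorithm samples with error $\varepsilon$, its two output laws are within $\varepsilon$ of $\bar\pi_+$ and $\bar\pi_-$. By (11) they are at distance at least $\varepsilon$, which contradicts (12).

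For integration, use (11) to choose $g\in C_c^\infty$ with $|g|\le1$ and $\int g(\bar\pi_+-\bar\pi_-)\ge5\varepsilon$. This $g$ does not depend on the algorithm. We may clip the output to $[-1,1]$. If the mean error is at most $\varepsilon$ on $\mathcal P_{d,\kappa}$, the expected outputs under the two signs differ by at least $3\varepsilon$. By (12) they differ by at most $2/d$, again a contradiction.

In both problems, therefore, $2N+1>\lfloor e^{\gamma n/6}\rfloor$. ∎

**Remark 2.** The lower bound persists if each evaluation also returns $\nabla\mathcal F[\pi]$. The derivatives of $\mathsf q$ are limits of difference quotients. The inequality $|\langle\zeta,v\rangle|\le e^{-\gamma n/5}|v|$, which holds for all real combinations of $v_0$ and $N_0-1$ query vectors, passes to limits. Step 3 then applies with $(n+1)N$ in place of $N$.

**Remark 3.** The reference density is deliberately non-Gaussian. Let $\varphi$ be the standard Gaussian density, and put $\mathcal B[\mu](z)=e^{-\langle z,z\rangle/2}\mathcal F[\mu](-iz)$. By Bargmann (1961), $f\mapsto\mathcal B[f\varphi]$ is an isometry from $L^2(\varphi)$ into $L^2$ of the standard complex Gaussian measure. For $g\neq0$, draw $z$ from that measure reweighted by $|\mathcal B[g\varphi]|^2$. Then
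$$\mathsf E_\varphi[g^2]\;\frac{\mathcal B[\pi](z)}{\mathcal B[g\varphi](z)}$$
is an unbiased estimator of $V$, with second absolute moment $\mathsf E_\varphi[g^2]\int\pi^2/\varphi$. When the last integral is bounded, integration needs only $O(\varepsilon^{-2})$ evaluations.

## 4. Examples

### 4.1. Markov chains in the Fourier domain

**Corollary 1.** *Fix $\kappa>1$, and let $d$ be large. There is $g\in C_c^\infty(\mathbb R^d)$ with $|g|\le1$ such that any method based only on values and gradients of $\mathcal F[\pi]$ needs $\exp(c\sqrt{d/\log d})$ evaluations to achieve mean error $1/4$ throughout $\mathcal P_{d,\kappa}$.*

*Proof.* Take $\varepsilon=1/4$ in Section 3.4 and apply Remark 2. ∎

This includes the Metropolis–Hastings and Langevin schemes of Belomestny and Iosipoi (2019), with any proposal and any exponential damping, when the normalizing constant is computed from the same information. No assumption on the mixing of the chain enters the bound.

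### 4.2. Infinitely divisible and heavy tailed distributions

**Corollary 2.** *Fix $M\ge1$ and $\varepsilon>0$, and let $d$ be large. Suppose that $\pi$ is log-concave and infinitely divisible, that its Gaussian component has covariance $\Sigma\succeq\mathrm I$, and that $\mathsf E|X|^2\le Md$. Then $\pi$ can be sampled from its characteristic function, within $\varepsilon$ in total variation, in $\exp(O(d^{3/4}\log d))$ operations.*

*Proof.* The law $\pi$ is a convolution with $\mathcal N(0,\mathrm I)$. Hence $\nabla^2U$ is the identity minus a conditional covariance, and $0\preceq\nabla^2U\preceq\mathrm I$. Markov's inequality gives the tail condition in (1) with $(4M/\varepsilon,\varepsilon/4)$ in place of $(M,\varepsilon)$, where we may assume $\varepsilon<1$. ∎

The algorithm needs no access to the Lévy measure.

**Example 1.** Let $\lambda=2d^{1/4}\ge4$ and
$$\pi(x)\propto\prod_{j=1}^d\Big(1+\lambda^{-1}\sqrt{1+x_j^2}\Big)^{-\lambda}.$$
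The second derivative of each one-dimensional potential lies in $[-1/\lambda,1]$, and the variances are bounded uniformly in $d$. Thus every rotation of $\pi$ satisfies (1) for a suitable $M$, although its tails are polynomial. For large $d$, the same holds for the product of a standard Gaussian law on $\mathbb R^{d-1}$ and a Cauchy law of scale $d^{1/8}$, which has no mean.

## 5. Discussion

On well-conditioned log-concave distributions, replacing the density by the characteristic function raises the cost of sampling and integration at fixed accuracy from polynomial to $\exp(d^{1/2+o(1)})$. The obstruction is a lack of information, so faster mixing cannot remove it.

Three questions remain. The two bounds in Theorem 1 differ by a factor $(\log d)^{3/2}$ in the exponent. For the class (1) with large $M$, which contains a rescaling of $\mathcal P_{d,2}$, our results place the exponent of $d$ between $1/2$ and $3/4$ at small fixed accuracy. Finally, the lower bound concerns black-box access in the worst case, and its hard targets are not infinitely divisible. It does not exclude polynomial algorithms for particular Lévy models, and neither theorem covers general stable laws.
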